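# TESTING INDEPENDENT CENSORING WITH MIDDLE-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

This paper shows that independence of censoring, which cannot be checked from right-censored data, can be tested from middle-censored data. We assume only that the subjects are i.i.d. and that each has at most one censoring interval, which is seen only when it hides the lifetime. We determine exactly which laws of the data can be distinguished from the independence model, and we construct two tests from a simple cancellation rule. Both keep their level at every sample size and are consistent against all of these laws. The first attains the minimax separation rate $n^{-1/2}$ in total variation. The second is rate optimal at each alternative separately: for given error probabilities, the sample size it needs is within a (large) constant factor of that needed by the best test designed for that alternative. Examples show which kinds of dependence are detected and which are not.

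*Keywords:* Middle-censoring; Dependent censoring; Testability; Self-consistency; Hellinger distance; Arcsine law

*AMS Subject Classifications:* Primary: 62N03, 62G10; Secondary: 62N01, 60C05

## 1 INTRODUCTION

Most methods for censored lifetimes rest on the assumption that the censoring is independent of the lifetime. For right-censored data this has to be taken on trust. Tsiatis (1975) showed that data generated under dependence can always be explained by an independent model, and Peterson (1976) showed how far apart the explanations can be. See Overgaard and Hansen (2019) for a recent account. Gill *et al.* (1997) proved that, on a finite sample space, the weaker assumption of coarsening at random also places no restriction on the data. Cator (2004) found exceptions among other observation schemes, notably current status data.

Jammalamadaka and Mangalam (2003) introduced middle-censoring, in which a lifetime $X$ is replaced by a random interval $(L,R)$ whenever it falls in that interval. They took the interval to be independent of $X$ and studied the resulting self-consistency equation. Estimation was taken further by Jammalamadaka and Iyer (2004), Iyer *et al.* (2008) and Shen (2011), while Davarzani *et al.* (2015) considered a parametric form of dependence. We know of no earlier study of whether the independence assumption can be tested nonparametrically.

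The lifetime and the interval are never seen together, so one might expect the same negative answer as for right censoring. However, independence implies that for every $t$,

$$\Pr(\text{censored},R\le t)\,\Pr(\text{censored},L\ge t)\le \Pr(\text{uncensored},X<t)\,\Pr(\text{uncensored},X>t),\tag{1}$$

because $\Pr(X<t)\Pr(R\le t)\Pr(X>t)\Pr(L\ge t)$ lies between the two sides. These inequalities do not exhaust the restrictions. The null hypothesis is infinite dimensional and not convex, and the lifetime distribution need not be identifiable under it.

In this paper we find the full testable content of the assumption and test it at the best possible rate. Write the $n$ observations in a row. *Whenever an interval is immediately followed by a number, erase the interval if it contains the number, and erase the number otherwise.* Continue as long as possible. Let $M_n$ be the least number of surviving intervals that must be removed for the rest to have a common point. Let $T_n$ be the position of the first surviving interval that is disjoint from an earlier one. We prove that under independence, whatever the two distributions,

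$$\Pr(M_n\ge k)\le e^{-k^2/n},\qquad \Pr(T_n\le b)\le 5\sqrt{b/n}.$$

On the other hand, if the law of an observation is at Hellinger distance $H>0$ from the independence model, then

$$\Pr(T_n>b)\le \frac{5}{H\sqrt b},\qquad 1\le b\le n.$$

A single test therefore detects every such law once $n$ is of order $H^{-2}$. No valid test can manage with a smaller order, even if it is told the alternative in advance. No smoothness, positivity or identifiability condition is involved.

The question arises whenever the cause of an absence is uncertain. The closure of a clinic is plausibly unrelated to a patient's condition. An absence brought on by early symptoms of the event is not, and it makes intervals cover lifetimes too often. This is the kind of departure that the data can reveal. Dependence in the opposite direction may be invisible to every test.

The combinatorial device behind the rule is classical. It is a bisection of a free monoid (Schützenberger, 1965; Lothaire, 1983, Chapter 5), and Foata and Schützenberger (1971) connected such factorizations with the fluctuation theory of Sparre Andersen (1953). Our contribution is its use for self-consistency and the inequalities that result.

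Section 2 relates the cancellation rule to the self-consistency equation. Section 3 establishes the level of the tests. In Section 4 we characterize the detectable alternatives and prove optimality. Section 5 gives examples.

## 2 SELF-CONSISTENCY AND CANCELLATION

Let $X$ have distribution $F$ on $\mathbb R$, and let the open interval $S=(L,R)$, $-\infty\le L<R\le\infty$, have distribution $G$. We also allow $S=\emptyset$, for a subject who is never absent. We observe $Z=X$ if $X\notin S$ and $Z=S$ if $X\in S$. The data $Z_1,\dots,Z_n$ are i.i.d. with law $Q$, which consists of a part $Q_1$ on numbers and a part $Q_0$ on nonempty intervals. If the dependence between $X$ and $S$ is unrestricted, every such $Q$ can occur.

We treat distributions as measures and write $|\mu|$ for total mass. Put

$$\pi(x)=G\{S\not\ni x\},\qquad m(S)=F(S).$$

When $X$ and $S$ are independent,

$$Q_1(dx)=\pi(x)F(dx),\qquad Q_0(dS)=m(S)G(dS).\tag{2}$$

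Let $\mathcal N$ be the set of all laws of the form (2). A test has level $\alpha$ if it rejects with probability at most $\alpha$ throughout $\mathcal N$. Define

$$H(Q)=\inf_{Q'\in\mathcal N}\Big\{\int(\sqrt{dQ}-\sqrt{dQ'})^2\Big\}^{1/2},\qquad V(Q)=\inf_{Q'\in\mathcal N}\sup_B|Q(B)-Q'(B)|.$$

Then $V\le H$ and $H^2\le 2V\le 2$. If $H(Q)=0$, no test has power above its level at $Q$. Excluding the empty interval would not change these distances, since it can be replaced by an interval of arbitrarily small $F$-mass.

The self-consistency equation (Efron, 1967; Jammalamadaka and Mangalam, 2003) reads

$$F(B)=Q_1(B)+\int\frac{F(B\cap S)}{F(S)}\,Q_0(dS),\tag{3}$$

where $F(S)>0$ for $Q_0$-almost all $S$. Setting $G(dS)=Q_0(dS)/F(S)$ and placing any remaining mass on $\emptyset$, we see that $Q\in\mathcal N$ exactly when some distribution $F$ satisfies both (3) and

$$\int\frac{Q_0(dS)}{F(S)}\le1.\tag{4}$$

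An estimate of this integral is hard to calibrate, since the denominator can be arbitrarily small and (3) can have many solutions. The cancellation rule avoids estimating it.

A *word* is a finite sequence of *letters*, each a number or a nonempty interval. Its *survivors* are the letters left when the rule of Section 1 can no longer be applied. A word with exactly one survivor is a *block*. It is a *number block* or an *interval block* according to the type of its survivor.

**LEMMA 1** *The survivors do not depend on the order of the erasures. Moreover:*

*(a) Every word factors uniquely into number blocks followed by interval blocks, and its survivors are those of these blocks.*

*(b) The blocks of length at least two are exactly the words made of an interval block followed by a number block, and each arises in only one way. The survivor of an interval block is its first letter.*

*(c) If a final segment of a word is an interval block, it is the last factor in (a).*

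*(d) A survivor of a word also survives in every initial segment that contains it.*

*Proof* Regard each letter as a group labelled by itself. Regard an erasure as bracketing two adjacent groups into one, labelled by the letter that is retained. The left group always has an interval label and the right group a number label. Two different available moves therefore involve disjoint pairs of groups, and they commute. By induction on the number of groups, the final bracketing is unique.

The final groups are blocks, and no interval label is followed by a number label. Conversely, any factorization of this kind is reached by reducing its factors separately. This proves (a). The outermost bracket of a block gives the first part of (b), and the second part follows by induction on the length. For (c), append the final segment to the factorization of the rest of the word. For (d), perform the erasures within the initial segment first. ■

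For an arbitrary law $Q$ and $0<s\le1$, define

$$F_s(B)=\sum_{n\ge1}s^n\Pr(Z_1\cdots Z_n\text{ is a number block with survivor in }B).$$

Define $G_s$ in the same way from interval blocks. Both measures increase with $s$. Write

$$d_s=1-|F_s|,\quad \varepsilon_s=1-|G_s|,\quad u_s(x)=1-G_s\{S\ni x\},\quad v_s(S)=1-F_s(S^c).$$

**LEMMA 2** *For $0<s\le 1$ the measures $F_s$ and $G_s$ have mass at most one, and*

$$F_s(dx)=sQ_1(dx)+G_s\{S\ni x\}F_s(dx),\qquad G_s(dS)=sQ_0(dS)+F_s(S^c)G_s(dS),\tag{5}$$

$$d_s\,\varepsilon_s=1-s.\tag{6}$$

*Any pair of $\sigma$-finite measures that satisfies* (5) *with $s=1$ dominates $(F_1,G_1)$.*

*Proof* Equation (5) is Lemma 1(b). For $s<1$, Lemma 1(a) gives

$$\sum_{n\ge0}s^n=\sum_{k\ge0}|F_s|^k\sum_{l\ge0}|G_s|^l.$$

Hence both masses are below one and (6) holds. The case $s=1$ follows by monotone convergence.

Let $(F^{(k)},G^{(k)})$ be the contribution to $(F_1,G_1)$ from blocks of length at most $k$. By Lemma 1(b), $(F^{(k+1)},G^{(k+1)})$ is at most the right side of (5), with $s=1$, evaluated at $(F^{(k)},G^{(k)})$. That right side is increasing in both measures, so the last assertion follows by induction from $F^{(0)}=G^{(0)}=0$. ■

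Call $p=1-|F_1|$ the *defect* of $Q$. Adjoin to the line an ideal point $\omega$, declared to belong to every nonempty interval. The next result says that the conclusion of Tsiatis remains true if lifetimes may take this fictitious value.

**THEOREM 1** *Let $Q$ be any law.*

*(a) If $p=0$, then $Q\in\mathcal N$, with $F=F_1$ and $G=G_1+\varepsilon_1\delta_\emptyset$.*

*(b) If $p>0$, then $G_1$ is a probability measure and* (2) *holds on $\mathbb R\cup\{\omega\}$ with $F=F_1+p\delta_\omega$ and $G=G_1$. Further, with $\pi_0=\inf_{x\in\mathbb R}G_1\{S\not\ni x\}$,*

$$\tfrac12H(Q)^2\le V(Q)\le p\pi_0.\tag{7}$$

*Proof* By (5), $Q_1=u_1F_1$ and $Q_0=v_1G_1$. If $p>0$, then $\varepsilon_1=0$ by (6), and $\pi(\omega)=0$. In both cases the stated $F$ and $G$ have $\pi=u_1$ on $\mathbb R$ and $m=v_1$, which gives (2).

In case (b), move the mass $p$ from $\omega$ to a real point $x$. This produces a member of $\mathcal N$. It differs from $Q$ by the addition of mass $p\pi(x)$ at the number $x$ and the removal of the same mass from the intervals that miss $x$. Taking the infimum over $x$ proves (7). ■

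As a by-product we obtain the uniqueness statement left open by Jammalamadaka and Mangalam (2003). Their identifiability condition is equivalent to the one below, because $\{\pi=0\}$ is an interval. See Shen (2011) for related consistency results.

**COROLLARY 1** *If* (2) *holds and $\pi>0$ $F$-almost everywhere, then $F=F_1$, and $F$ is the only distribution satisfying* (3).

*Proof* The pair $(F,G)$ satisfies (5) with $s=1$, so $F_1\le F$ and $G_1\le G$. By (6), one of these is an equality. If $G_1=G$, then $\pi F_1=Q_1=\pi F$, so $F_1=F$ in either case. If $F'$ solves (3), then $F'$ and $Q_0(dS)/F'(S)$ also satisfy (5) with $s=1$. Hence $F'\ge F$, and so $F'=F$. ■

## 3 VALIDITY OF THE TESTS

Consider the survivors of $Z_1\cdots Z_n$, and define

$$M_n=\min_{x\in\mathbb R}\#\{\text{surviving intervals that do not contain }x\},$$

$$T_n=\min\{b:\text{two of the surviving intervals in positions }1,\dots,b\text{ are disjoint}\},$$

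with $\min\emptyset=\infty$. The order of the observations must be unrelated to their values, so a sorted file should first be shuffled. By Lemma 1(d),

$$\{T_n\le b\}\subset\{T_k\le b\}\qquad\text{for }b\le k\le n.\tag{8}$$

We need two lemmas. Throughout, $s^\infty=0$ for $0<s<1$.

**LEMMA 3** *Let $\mathcal B$ be a Borel class of intervals. The number of surviving intervals in $\mathcal B$ is distributed as the number of renewals in $\{1,\dots,n\}$ of a possibly terminating renewal process whose spacing $\sigma$ satisfies*

$$Es^\sigma=\frac{G_s(\mathcal B)}{\varepsilon_s+G_s(\mathcal B)},\qquad 0<s<1.\tag{9}$$

*If $p>0$ and $G_1(\mathcal B)>0$, then $E\sigma=1/\{pG_1(\mathcal B)\}$.*

*Proof* Extend the sample indefinitely to the left and read it from right to left, cutting off an interval block as soon as one is completed. The cuts are stopping times, so the blocks form a possibly terminating i.i.d. sequence. By Lemma 1(c), the length and survivor of a block have generating measure $G_s$, and the blocks completed within $n$ letters are exactly the interval factors of $Z_1\cdots Z_n$.

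Let $\sigma$ be the total length up to and including the first block with survivor in $\mathcal B$. Summing a geometric series gives (9). By (6),

$$\frac{1-Es^\sigma}{1-s}=\frac1{d_s\{\varepsilon_s+G_s(\mathcal B)\}},$$

and letting $s\uparrow1$ gives the mean. ■

**LEMMA 4** *Suppose that* (2) *holds, either on $\mathbb R$ or as in Theorem 1(b), and let $0<s<1$. Then $u_s$ and $v_s$ are positive, $F_s=(s\pi/u_s)F\le F$ and $G_s=(sm/v_s)G\le G$. Also*

$$u_s(x)-\pi(x)=(G-G_s)\{S\ni x\}\ge0,\qquad v_s(S)-m(S)=(F-F_s)(S^c)\ge0,\tag{10}$$

$$s\int\frac{\pi^2}{u_s}\,dF+\int v_s\,dG=1,\qquad \int u_s\,dF+s\int\frac{m^2}{v_s}\,dG=1.\tag{11}$$

*Proof* We have $u_s\ge\varepsilon_s>0$ and $v_s\ge d_s>0$. The densities come from (2) and (5). The dominations follow from Lemma 2 in the first case and are immediate in the second, and they give (10). By Fubini's theorem, $\int v_s\,dG=1-\int\pi\,dF_s$ and $\int u_s\,dF=1-\int m\,dG_s$. These are the identities (11). ■

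**THEOREM 2** *For every $Q\in\mathcal N$ and all positive integers $n$ and $k$,*

$$\Pr(M_n\ge k)\le e^{-k^2/n}.$$

*Thus $\exp(-M_n^2/n)$ is a valid p-value.*

*Proof* Fix $0<s<1$, put $t=\sqrt{1-s}$, and drop the subscript from $u,v,d,\varepsilon$. For $F$-almost every $x$, the intervals that contain $x$ and have $m=0$ form a $G$-null set. For such $x$ the Cauchy–Schwarz inequality gives

$$\{1-\pi(x)\}^2\le\{1-u(x)\}\int_{S\ni x,\ m>0}\frac{v}{sm}\,dG.$$

In particular, $\pi=1$ almost everywhere on $\{u=1\}$. With the convention $0/0=0$, integration yields $\int(1-\pi)^2/(1-u)\,dF\le s^{-1}\int v\,dG$. Hence, by (11),

$$\int\frac{u}{1-u}\Big(1-\frac\pi u\Big)^2dF=\int\Big\{\frac{\pi^2}{u}+\frac{(1-\pi)^2}{1-u}-1\Big\}dF\le\frac{t^2}{s}.$$

By (6),

$$\int\Big(1-\frac\pi u\Big)dF=1-\frac{1-d}{s}=\frac{t^2(1-\varepsilon)}{s\varepsilon}.$$

Let $\underline u=\inf_xu(x)$. The last two displays and Jensen's inequality give $\underline u\,t^2(1-\varepsilon)^2\le(1-\underline u)s\varepsilon^2$. Using $\varepsilon^2+t^2\ge2t\varepsilon$, we obtain

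$$\underline u\le\frac{s\varepsilon^2}{\varepsilon^2+t^2-2t^2\varepsilon}\le\frac{\varepsilon(1+t)}{2t}.$$

Apply Lemma 3 to $\mathcal B=\{S\not\ni x\}$, for which $Es^\sigma=1-\varepsilon/u(x)$. The event $M_n\ge k$ requires $k$ renewals by time $n$. Markov's inequality, followed by an infimum over $x$, gives

$$\Pr(M_n\ge k)\le s^{-n}\Big(1-\frac{\varepsilon}{\underline u}\Big)^k\le s^{-n}\Big(\frac{1-t}{1+t}\Big)^k.$$

For $t=\tanh y$ the right side is $(\cosh y)^{2n}e^{-2ky}\le e^{ny^2-2ky}$. Take $y=k/n$. ■

The statistic $M_n$ is judged on the fixed scale $\sqrt n$. The statistic $T_n$ adapts to the law of the data, and its analysis requires a comparison between two values of $s$.

**LEMMA 5** *Let $Q\in\mathcal N$, $0<r<s<1$ and $K=\sup_x su_r(x)/\{ru_s(x)\}$. Then $s/r\le K<\infty$ and*

$$d_s\varepsilon_r\le K\,d_r\varepsilon_s+(1-s)(1-r).\tag{12}$$

*Proof* The bounds on $K$ follow from $1\ge u_r\ge u_s\ge\varepsilon_s$. Put

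$$I_s=\int(u_s-\pi)\,dF,\qquad J_s=\int(v_s-m)\,dG.$$

By Lemma 4,

$$F-F_s=\Big\{1-s+s\frac{u_s-\pi}{u_s}\Big\}F,\qquad G-G_s=\Big\{1-s+s\frac{v_s-m}{v_s}\Big\}G.\tag{13}$$

By (10) and Fubini's theorem, $I_s=\int m\,d(G-G_s)$ and $J_s=\int\pi\,d(F-F_s)$. Since $m\le v_s$ and $\pi\le u_s$, (13) gives

$$I_s\le(1-s)|Q_0|+J_s,\qquad J_s\le(1-s)|Q_1|+I_s.\tag{14}$$

The product measure $(F-F_s)\otimes(G-G_r)$ has mass $d_s\varepsilon_r$. Splitting it according to whether $x\in S$, and using (10), we get

$$d_s\varepsilon_r=\int(u_r-\pi)\,d(F-F_s)+\int(v_s-m)\,d(G-G_r).$$

Write $U=(u_r-\pi)(u_s-\pi)\ge0$ and $W=(v_r-m)(v_s-m)\ge0$. Substituting (13), and then repeating the calculation with $r$ and $s$ interchanged, we find

$$d_s\varepsilon_r=\int\frac{sU}{u_s}\,dF+\int\frac{rW}{v_r}\,dG+(1-s)I_r+(1-r)J_s,$$

$$d_r\varepsilon_s=\int\frac{rU}{u_r}\,dF+\int\frac{sW}{v_s}\,dG+(1-s)J_r+(1-r)I_s.$$

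Now compare the two lines. The first integral in the upper line is at most $K$ times the one below it. The second is at most the one below it, because $r<s$ and $v_r\ge v_s$. By (14), the last two terms of the upper line exceed those of the lower line by at most $(1-s)(1-r)(|Q_0|+|Q_1|)=(1-s)(1-r)$. All terms are nonnegative and $K\ge1$, so (12) follows. ■

**THEOREM 3** *Let $Q\in\mathcal N$. If $N$ is independent of the data with $\Pr(N=j)=(1-s)s^j$, $j\ge0$, then*

$$Ez^{T_N}\le\sqrt{\frac{1-s}{1-sz}},\qquad 0<s,z<1.\tag{15}$$

*Consequently, for all positive integers $b$ and $n$,*

$$\Pr(T_n\le b)\le5\sqrt{b/n}.\tag{16}$$

The right side of (15) is the generating function, at a geometric time, of the discrete arcsine law.

*Proof* Put $r=sz$. For $x\in\mathbb R$, let $T^x$ be the position of the first surviving interval of $Z_1\cdots Z_N$ that misses $x$. One of any two disjoint intervals misses $x$, so $T^x\le T_N$.

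A word with $T^x<\infty$ factors uniquely into four parts: number blocks, interval blocks whose survivors contain $x$, one interval block whose survivor misses $x$, and further interval blocks. By Lemma 1(b), $T^x$ is one more than the length of the first two parts. Therefore

$$Ez^{T^x}=(1-s)\cdot\frac1{d_r}\cdot\frac1{u_r(x)}\cdot z\{u_s(x)-\varepsilon_s\}\cdot\frac1{\varepsilon_s}=\frac{d_s}{d_r}\,\frac{z\{u_s(x)-\varepsilon_s\}}{u_r(x)}.$$

Since $\varepsilon_s\ge1-s$ and $u_s\le1$, we have $u_s-\varepsilon_s\le su_s$. Writing $\xi=d_s/d_r\le1$ and taking the infimum over $x$, we get $Ez^{T_N}\le s\xi/K$.

Let $\rho=(1-s)/(1-r)$. By (6), inequality (12) reads $\xi\le K\rho/\xi+1-s$, which implies $\xi^2\le\rho(K+1-r)$. As $K\ge1/z$,

$$(s\xi/K)^2\le\rho\,(s^2z+1-r)\le\rho.$$

This proves (15).

For (16) we may assume $n\ge25b$. Take $s=1-1/n$, $r=2b/(2b+1)$ and $z=r/s<1$. By (8),

$$Ez^{T_N}\ge z^b\Pr(b\le N\le n)\Pr(T_n\le b)=r^b(1-s^{n-b+1})\Pr(T_n\le b).$$

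Here $r^b\ge e^{-1/2}$, $s^{n-b+1}\le e^{-24/25}$ and $\rho\le3b/n$. Since $\sqrt{3e}/(1-e^{-24/25})<5$, the result follows. ■

## 4 CONSISTENCY AND OPTIMALITY OF THE TESTS

In this section $Q$ is arbitrary. When $p>0$, the symbols $F$, $G$, $\pi$, $m$ and $\pi_0$ refer to Theorem 1(b). By (7), $H(Q)>0$ implies $p>0$ and $\pi_0>0$.

**LEMMA 6** *If $p>0$ and $\pi_0>0$, there is a real $x_0$ such that each of the classes $\mathcal B_-=\{R\le x_0\}$ and $\mathcal B_+=\{L\ge x_0\}$ has $G$-probability at least $\pi_0/2$.*

*Proof* For all real $x$ we have $G\{R\le x\}+G\{L\ge x\}\ge\pi_0$. The first term tends to zero as $x\to-\infty$, and the second as $x\to\infty$. Hence $x_0=\inf\{x:G\{R\le x\}\ge\pi_0/2\}$ is finite. Right continuity gives the bound for $\mathcal B_-$. For $x<x_0$ we have $G\{L\ge x\}>\pi_0/2$, and letting $x\uparrow x_0$ gives the bound for $\mathcal B_+$. ■

The next theorem identifies the alternatives that can be detected.

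**THEOREM 4** *We have $H(Q)>0$ if and only if both of the following hold:*

*(i) the defect $p$ is positive;*

*(ii) with positive probability, $Z_1$ and $Z_2$ are disjoint intervals.*

*In that case, for all positive integers $n$ and $k$,*

$$\Pr(M_n<k)\le\frac{4k}{np\pi_0}\le\frac{4k}{nV(Q)}.\tag{17}$$

*Proof* If $H(Q)>0$, then (i) holds and $\pi_0>0$. Since $Q_0=mG\ge pG$, Lemma 6 gives (ii).

Conversely, assume (i) and (ii). Since $Q_0\le G$, the probability in (ii) is at most $2\pi(x)$ for every real $x$. Thus $\pi_0>0$. Every real point misses all members of $\mathcal B_-$ or all members of $\mathcal B_+$. So $M_n<k$ implies that one of these classes has fewer than $k$ survivors. By Lemmas 3 and 6, each class has mean spacing at most $2/(p\pi_0)$. Markov's inequality for the sum of $k$ spacings, together with (7), proves (17).

Now take $k=\lceil\sqrt n\rceil$. For large $n$, the event $M_n\ge k$ has probability above $1/2$ under $Q$. By Theorem 2 it has probability at most $e^{-1}$ under every member of $\mathcal N$. For fixed $n$ its probability is continuous in total variation, so $V(Q)>0$ and hence $H(Q)>0$. ■

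Condition (ii) always fails for right censoring, which accounts for the classical negative result. By (17), the level $\alpha$ test that rejects when $M_n^2\ge n\log(1/\alpha)$ has power tending to one along every sequence of laws with $\sqrt n\,V(Q)\to\infty$. We show in Section 5 that this rate cannot be improved.

A law may nevertheless be much easier to detect than its total variation distance suggests. To obtain the right sample size at every alternative, we relate the generating function to the Hellinger distance.

**LEMMA 7** *If $H(Q)>0$, then for $0<s<1$,*

$$1-\frac p{d_s}\le\frac{\sqrt{2(1-s)}}{H(Q)}.$$

*Proof* Add the two identities in (11), and use $s^2\le s$ and $\int\pi\,dF+\int m\,dG=1$. This gives

$$\int\frac{(u_s-s\pi)^2}{u_s}\,dF+\int\frac{(v_s-sm)^2}{v_s}\,dG\le2(1-s).\tag{18}$$

We may assume $d_s>p$. Put $c=p/(d_s-p)$ and define

$$F'=F_1+c(F_1-F_s).$$

This is a probability measure on the real line. Let $Q'\in\mathcal N$ be generated by $F'$ and $G$.

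On numbers, $dQ_1'/dQ_1=1+c(u_s-s\pi)/u_s$. Since $(\sqrt{1+y}-1)^2\le y^2$ for $y\ge0$ and $\pi\le u_s$, the numbers contribute at most $c^2$ times the first integral in (18) to the squared Hellinger distance.

On intervals, (10) gives $m':=F'(S)=m-c(v_s-m)$. Because $m'\ge0$, we have $1/m\le(1+c)/(cv_s)$. Hence

$$(\sqrt m-\sqrt{m'})^2\le\frac{c^2(v_s-m)^2}{m}\le c(1+c)\frac{(v_s-sm)^2}{v_s}.$$

It follows from (18) that $H(Q)^2\le2(1+c)^2(1-s)$. Finally, $1/(1+c)=1-p/d_s$. ■

**THEOREM 5** *For every $Q$ with $H(Q)>0$ and all integers $1\le b\le n$,*

$$\Pr(T_n>b)\le\frac5{H(Q)\sqrt b}.\tag{19}$$

*Proof* Write $H=H(Q)$. Since $|G_1|=1$, the i.i.d. sequence of interval blocks in the proof of Lemma 3 does not terminate. Let $\sigma^*$ be the total length of its blocks up to the first time that survivors from both $\mathcal B_-$ and $\mathcal B_+$ have appeared. By Lemmas 3 and 6 and by (7),

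$$E\sigma^*\le\frac4{p\pi_0}\le\frac8{H^2}.$$

Let $N$ be as in Theorem 3. Consider words made of three parts: number blocks, then interval blocks up to the first time that both classes have appeared, then further interval blocks. For such a word, $T_N$ is at most the length of the first two parts. Summing over these words,

$$Ez^{T_N}\ge(1-s)\cdot\frac1{d_{sz}}\cdot E(sz)^{\sigma^*}\cdot\frac1{\varepsilon_s}\ge\frac p{d_{sz}}E(sz)^{\sigma^*}.$$

On the other hand, (8) gives

$$1-Ez^{T_N}\ge(1-z^b)\Pr(N\ge n)\Pr(T_n>b).$$

Let $s\uparrow1$. By Lemma 7 and the inequality $1-z^j\le j(1-z)$,

$$(1-z^b)\Pr(T_n>b)\le1-\frac p{d_z}Ez^{\sigma^*}\le\frac{\sqrt{2(1-z)}}H+\frac{8(1-z)}{H^2}.$$

We may assume $y:=H\sqrt b\ge5$, so that $b>1$. Taking $z=1-1/b$ gives

$$\Pr(T_n>b)\le\frac{\sqrt2+8/5}{(1-e^{-1})\,y}<\frac5y.\qquad■$$

We can now state the main result.

**THEOREM 6** *There is an absolute constant $C$ such that the following hold for $0<\alpha\le1/8$.*

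*(a) There is a level $\alpha$ test, depending only on $n$ and $\alpha$, whose power is at least $1-\alpha$ at every $Q$ with*

$$nH(Q)^2\ge C\log(1/\alpha).$$

*(b) Suppose $H(Q)\le1$. If any level $\alpha$ test, possibly chosen with knowledge of $Q$, has power at least $1-\alpha$ at $Q$, then*

$$nH(Q)^2\ge\tfrac16\log(1/\alpha).$$

*Proof* (a) Put $g=\lceil8\log(1/\alpha)\rceil$ and $b=\lfloor n/(400g)\rfloor$. If $b=0$, do not reject. Otherwise form $g$ disjoint groups of $400b$ observations, and reject if $T_{400b}\le b$ in more than half of the groups.

In each group this event has probability at most $1/4$ under $\mathcal N$, by (16). It has probability at least $3/4$ when $bH(Q)^2\ge400$, by (19). By the inequality of Hoeffding (1963), both error probabilities are then at most $e^{-g/8}\le\alpha$. The condition on $b$ holds once $n\ge400g\lceil400/H(Q)^2\rceil$. Since $H(Q)^2\le2$, this proves (a).

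(b) We use the two-point bound of Le Cam (1973): the two error probabilities of any test between laws $P$ and $P'$ add up to at least $\frac12(\int\sqrt{dP\,dP'})^2$. Apply it to the $n$-fold products of $Q$ and of $Q'\in\mathcal N$, and optimize over $Q'$. With $H=H(Q)\le1$,

$$4\alpha\ge(1-H^2/2)^{2n}\ge e^{-2nH^2}.$$

Finally, $\log\{1/(4\alpha)\}\ge\frac13\log(1/\alpha)$ for $\alpha\le1/8$. ■

When $H(Q)>1$, part (a) needs only $C\log(1/\alpha)$ observations. For fixed $\alpha$, the test is therefore within a constant factor of the best possible sample size at every detectable alternative. The constant supplied by the proof is large, and at moderate sample sizes the p-value of Theorem 2 is the practical choice.

The same statistic also measures the distance from the independence model, up to a factor that is bounded in probability uniformly in $Q$ and $n$.

**COROLLARY 2** *Let $\Lambda=H(Q)+n^{-1/2}$ and $T'=\min(T_n,n)$. For every $Q$, every $n$ and every $a\ge6$,*

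$$\Pr(\Lambda^2T'>a)\le15a^{-1/2},\qquad \Pr(\Lambda^2T'\le1/a)\le9a^{-1/4}.$$

*Proof* The first event is empty unless $a/\Lambda^2<n$, in which case $H(Q)>\Lambda/2$. Apply (19) with $b=\lfloor a/\Lambda^2\rfloor$, noting that $b\ge a/(2\Lambda^2)$ because $\Lambda^2<6$.

The second event is $\{T_n\le b\}$ with $b=\lfloor1/(a\Lambda^2)\rfloor<n$, and we may assume $b\ge1$. Put $k=\lfloor b\sqrt a\rfloor$, so that $b\le k\le n$. The total variation distance between $k$-fold products is at most $\sqrt k$ times the Hellinger distance between the factors. By (8) and (16),

$$\Pr(T_n\le b)\le\Pr(T_k\le b)\le5\sqrt{b/k}+\sqrt k\,H(Q)\le(5\sqrt2+1)a^{-1/4}.\qquad■$$

## 5 ILLUSTRATIVE EXAMPLES

Consider the data

$$(1,5),\ 6,\ (3,7),\ 4,\ 2,\ (0,3),\ 8,\ (5,9).$$

The interval $(1,5)$ erases 6. The number 4 erases $(3,7)$ and then $(1,5)$. The interval $(0,3)$ erases 8. The survivors are $4,\ 2,\ (0,3),\ (5,9)$, so $M_8=1$ and $T_8=8$. In general the survivors are found in one pass, by keeping the intervals not yet erased on a stack. For a sample of size 205, the first test rejects at the 5% level when $M_n\ge25$.

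Next, suppose that the only intervals observed are disjoint ones $A_1,\dots,A_k$. Let $q_j>0$ be the probability of observing $A_j$, and let $w_j$ be the probability of an uncensored value in $A_j$. Equation (3) forces $F(A_j)=q_j+w_j$ and always has a solution. By (4), therefore,

$$Q\in\mathcal N\quad\text{if and only if}\quad\sum_{j=1}^k\frac{q_j}{q_j+w_j}\le1.\tag{20}$$

For $k=3$, $q_j=2/15$ and $w_j=1/5$, all the inequalities (1) hold but (20) fails. By Theorems 1(a) and 4, both of our tests are consistent against this law.

A case with two intervals shows that the results on $M_n$ are sharp. Let $Q^\eta$ put mass $1/4+\eta$ on each of $(0,1)$ and $(1,2)$, and mass $1/4-\eta$ on each of the numbers $1/2$ and $3/2$. By (20), $Q^\eta\in\mathcal N$ for $-1/4<\eta\le0$. Thus dependence that makes censoring rarer can be undetectable. For $0<\eta<1/4$, inequality (1) at $t=1$ gives $V(Q^\eta)\ge\eta$, while comparison with $Q^0$ gives $H(Q^\eta)\le4\eta$. Theorem 6(b) then shows that the separation rate $n^{-1/2}$ in total variation cannot be improved.

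At $\eta=0$, equations (5) and (6) give $|G_s|=1-\sqrt{1-s}$. The number of surviving intervals is thus distributed as the number of returns to zero of a simple random walk in $2n$ steps. By symmetry, these survivors are independently $(0,1)$ or $(1,2)$ with equal probabilities. The classical limit law for the number of returns (Feller, 1968, Chapter III) shows that $M_n/\sqrt n$ converges in law to $|Y|/\sqrt2$, with $Y$ standard normal. Hence the constant in the exponent of Theorem 2 is the best possible.

Our last example shows that detection does not require strong dependence. Its hypotheses on $F$ and $G$ hold in the exponential model simulated by Jammalamadaka and Mangalam (2003).

**PROPOSITION 1** *Suppose that $F(S)>0$ for $G$-almost all $S$, and that two independent draws from $G$ are disjoint with positive probability. Let $(X,S)$ have a density with respect to $F\otimes G$ that is at least $c_0$ on $\{x\in S\}$ and at most $c_1$ elsewhere, where $c_0>c_1\ge0$. Then the law $Q$ of the observation has $H(Q)>0$.*

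*Proof* With $\pi$ and $m$ computed from $F$ and $G$, we have $Q_1\le c_1\pi F$ and $Q_0\ge c_0mG$. Condition (ii) of Theorem 4 therefore holds. By Theorem 1(a), it suffices to show that $Q\notin\mathcal N$.

Suppose instead that $Q_1=\pi'F'$ and $Q_0=m'G'$ as in (2). Since $G'\ge Q_0$, condition (ii) bounds $\pi'$ away from zero. There is thus a smallest finite $\lambda\ge1$ with $F'\le\lambda F$. Then $m'\le\lambda m$, so $G'\ge(c_0/\lambda)G$ and $\pi'\ge(c_0/\lambda)\pi$. It follows that $F'=Q_1/\pi'\le(c_1/c_0)\lambda F$, contradicting the choice of $\lambda$. ■

In particular, reweighting such a model by any factor greater than one on the event $\{X\in S\}$ produces an alternative against which both tests are consistent.

A rejection concerns the model as a whole: identically distributed subjects, each with at most one censoring interval, independent of the lifetime. Doubly censored data (Turnbull, 1974) involve two half-lines per subject and need not satisfy (2) even under independence, so the tests are not intended for them.
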